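# Proving Determinism without Ghost State: A Dichotomy for Finite-State Concurrent Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinism of a concurrent program is a hypersafety property: it compares two runs under different schedules. D'Osualdo, Farzan and Dreyer asked for rely/guarantee proofs of such properties that avoid functional specifications. We determine when determinism has such a proof without ghost state, for a fixed number of threads that share a finite-state confluent object with idle requests. Proofs are first-order arguments by induction, with quantifiers over time points and loop indices. There is one obstruction: two disjoint teams of threads that can each move the object back and forth between the same two reachable states. In its absence, one rely/guarantee derivation proves determinism for every client, assuming only that each thread is deterministic. In its presence, determinism is still true but has no proof in this logic, even with functional specifications of the threads, assertions relating any finite number of time points, and an oracle for all valid first-order facts about the library. The positive half rests on a structure theorem for pairs of runs. The negative half uses lower bounds for the pigeonhole principle.

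## 1 Introduction

Relational program logics compare runs without describing what any single run computes [4, 23]. Their basic tool is *alignment*: corresponding steps are examined together, so that an assertion need only say that two states agree. The Logic for Hyper-triple Composition (LHC) of D'Osualdo, Farzan and Dreyer [7] goes beyond a single alignment. It conjoins proofs about overlapping runs, introduces and removes auxiliary runs, and places programs inside assertions. Its authors close by asking how to combine such reasoning with rely/guarantee, so that concurrent programs too can be verified without strong functional specifications.

Concurrency makes this hard because two schedules may order the same steps differently. An alignment that suits one thread then misaligns the others.

**Example 1.1.** Let $f_1,f_2$ be deterministic library functions. Run these threads in parallel, with atomic flips:

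```
for j < n do if f1(j) then flip(b1)   ||   for j < n do if f2(j) then flip(b2)
```

Consider three versions.

1. The bits `b1` and `b2` are different.
2. They are the same bit.
3. They are the same bit, but each flip by thread 1 consumes a permit. At most one permit exists at a time, and thread 2 has an extra blocking operation that issues it.

All three versions are deterministic. In the first, one alignment per thread proves this. In the other two, both threads change the same bit unboundedly often. Yet version 3 has a first-order proof without ghost state, and version 2 has none.

We explain this difference by classifying all finite-state *confluent* objects, those on which simultaneously enabled requests of different threads commute. Requests may block and return values. The class includes bounded point-to-point channels, finite lattice variables with threshold reads, and reductions in finite commutative monoids.

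Call a set of threads a *team*. An object has a *shared cycle* if two disjoint teams can each take it back and forth between the same two distinct reachable states. Theorem 4.1 states that, for finite-state confluent objects with idle requests:

- **Without a shared cycle**, determinism has a first-order rely/guarantee proof with no ghost state. The proof depends on the object alone and never mentions what the threads compute.
- **With a shared cycle**, no such proof exists. This remains so with functional specifications, arbitrary arithmetic predicates on indices, and an oracle for the rule of consequence.

For this problem, therefore, first-order functional specifications never help: they yield a proof only where a purely relational proof already exists.

We do not give a general concurrent extension of LHC. The classification concerns determinism and finite-state objects. Our positive proofs are derivations in a logic of time points, rather than in LHC itself.

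The paper proceeds as follows.

- Section 2 introduces the ideas through Example 1.1.
- Sections 3 and 4 define the model and the logic, and state the theorem.
- Section 5 draws consequences for product programs and auxiliary state.
- Sections 6 and 7 discuss related and future work.

The proofs are in Appendices A and B.

## 2 Overview

### 2.1 One Alignment per Thread

In version 1, we claim that whenever thread $i$ has completed equally many iterations in the two runs, its bit has the same value in both. Steps of the other thread preserve this claim. Corresponding steps of thread $i$ preserve it because $f_i$ is deterministic. Conjoining the claims for $i=1,2$ proves the goal.

The proof never computes the parity of the results of $f_i$. It could not do so, because parity is not first-order definable, whatever arithmetic predicates are allowed [10].

### 2.2 Joining Two Runs

When threads interact, the natural intermediate state is the *join* of two prefixes, one from each run. It is the state reached by performing every call that occurs in either prefix. Joins form a two-dimensional table, and filling that table with commuting squares proves determinism [13]. Most joins occur in neither run, however, so the table is ghost state.

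Our main observation is that, without a shared cycle, the table can be recovered from the runs. Fix a prefix of the second run. The first run can then be cut into at most $K$ intervals, on each of which the join is a fixed function of the current state of the first run. The bound $K$ depends only on the object. An assertion can therefore name a whole line of the table by quantifying over $K$ time points.

### 2.3 Counterfeit Runs

With a shared cycle, two teams can add to a common count. One schedule matches each contribution of the first team with a complementary contribution of the second. Another schedule delays the second team, which leaves a long window of unmatched contributions.

We treat those contributions as tokens. A supposed bijection from $m+1$ pigeons to $m$ holes moves the tokens one at a time. Every step conserves their number, but one token is missing at the end. The result is a pair of locally correct runs with different final states. A proof of determinism would refute the bijection, and first-order induction is known to be too weak for that.

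## 3 Preliminaries

### 3.1 Objects

Fix threads $1,\dots,r$.

**Definition 3.1 (Object).** An object consists of:

- a finite set $Q$ of states, with an initial state $q_{\mathrm{init}}$;
- disjoint finite sets $\Sigma_1,\dots,\Sigma_r$ of requests, one per thread;
- a partial transition function $q\cdot a$;
- a response $\mathrm{out}(q,a)$ whenever $q\cdot a$ is defined.

A request is *enabled* at $q$ if $q\cdot a$ is defined, and blocks otherwise. Each $\Sigma_i$ contains an *idle request* $\mathsf{skip}_i$, which is always enabled, leaves the state unchanged, and has a constant response.

We extend $q\cdot a$ to words. An *$A$-word* contains only requests of threads in the team $A$. We write $q\to_A q'$ if some $A$-word, possibly empty, takes $q$ to $q'$. We write $q\sim_A q'$ if $q\to_A q'\to_A q$.

**Definition 3.2 (Confluence).** An object is *confluent* if, whenever requests $a,b$ of different threads are enabled at $q$, both $q\cdot ab$ and $q\cdot ba$ are defined and
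$$q\cdot ab=q\cdot ba,\qquad \mathrm{out}(q\cdot b,a)=\mathrm{out}(q,a).$$

**Lemma 3.3.** *In a confluent object, let $A,B$ be disjoint teams. If an $A$-word $u$ and a $B$-word $w$ are enabled at $q$, then $q\cdot uw$ and $q\cdot wu$ are defined and equal.*

*Proof.* Fill the $|u|\times|w|$ rectangle with the squares of Definition 3.2. ∎

**Definition 3.4 (Shared cycle).** An object has a *shared cycle* if there are disjoint teams $A,B$ and distinct reachable states $\alpha,\beta$ with $\alpha\sim_A\beta$ and $\alpha\sim_B\beta$.

We may take $B$ to be the complement of $A$. The condition is then decided by computing strongly connected components for each of the $2^r$ teams.

### 3.2 Programs

Each thread makes $n$ atomic calls to the object, where $n$ is an input. Shorter threads are padded with idle requests. A *run* is a complete interleaving and has $T=rn$ steps. A typical thread has a private state `s` of any type:

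```
for j < n do  (s, a) := step_i(s, v);  v := call(a)
```

Confluence is the natural assumption here. Suppose that, for all deterministic threads, all maximal interleavings give the same responses and the same final state. Lead the object to a reachable state, and let two threads issue enabled requests $a,b$ followed by idle requests. Comparing the two orders gives Definition 3.2 at that state.

## 4 The Program Logic

### 4.1 Assertions and Axioms

We use classical first-order logic with equality, in the style of trace logic [2]. Variables range over $\{0,\dots,T\}$ and serve as time points and loop indices. The basic symbols are $<$, successor, and the constants $0,n,T$. The successor of $T$ is $T$.

The first run has three kinds of *run symbols*:

- $x(\tau)$, the state before step $\tau$;
- $a(\tau)$, the request at step $\tau$;
- $c_i(\tau)$, the number of calls that thread $i$ has made before step $\tau$.

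The second run has primed copies. A symbol with values in a fixed finite set abbreviates finitely many predicates, exactly one of which holds.

The following axioms are always available.

**Order.** The universe is a discrete linear order with endpoints $0$ and $T$ and the given successor.

**Runs.** For each run, $x(0)=q_{\mathrm{init}}$, $c_i(0)=0$ and $c_i(T)=n$. If $\tau<T$ and $a(\tau)\in\Sigma_i$, then $a(\tau)$ is enabled at $x(\tau)$, and
$$x(\tau+1)=x(\tau)\cdot a(\tau),\qquad c_i(\tau)<n,\qquad c_i(\tau+1)=c_i(\tau)+1.$$
The other counters are unchanged.

**Induction.** For every formula $\varphi$, possibly with parameters,
$$\varphi(0)\land\forall\tau<T.\,\bigl(\varphi(\tau)\Rightarrow\varphi(\tau+1)\bigr)\ \Rightarrow\ \forall\tau.\,\varphi(\tau).$$

We write $\Gamma\vdash\varphi$ for derivability from these axioms and $\Gamma$. Assertions may relate any finite number of time points, with any alternation of quantifiers. The logic is *ghost-free* in that it has no symbols for further runs or recursively defined state.

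Induction gives least and greatest elements of nonempty definable sets, and monotonicity of the counters. It follows that each step $\lambda$ of the second run has a unique *partner* $\mu(\lambda)$ in the first, with the same thread and the same call number. The definable map $\mu$ is a bijection on steps and is increasing on the steps of each thread.

### 4.2 Relies and Guarantees

Let $\mathsf{Req}(\lambda)$ say that step $\lambda$ and its partner make the same request. Let $\mathsf{Res}(\lambda)$ say that they receive the same response. Thread $i$ *relies* on agreement of its earlier responses and *guarantees* agreement of its next request:
$$\forall\lambda<T.\quad a'(\lambda)\in\Sigma_i\ \land\ \bigl(\forall\kappa<\lambda.\ a'(\kappa)\in\Sigma_i\Rightarrow\mathsf{Res}(\kappa)\bigr)\ \Rightarrow\ \mathsf{Req}(\lambda). \tag{$G_i$}$$

For the thread of Section 3.2, started from equal private states, this follows from the determinism hyper-triple of `step_i`. The lockstep invariant is agreement on `s` and `v`. No other thread is involved.

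The goal is
$$x(T)=x'(T)\ \land\ \forall\lambda<T.\ \mathsf{Req}(\lambda)\land\mathsf{Res}(\lambda). \tag{Det}$$

### 4.3 Functional Specifications

For the lower bound we give the prover a simpler client and more knowledge. The $j$-th request of thread $i$ is $f_i(j)$, where $f_i$ is a new symbol with values in $\Sigma_i$. We also allow a symbol for any relation on natural numbers. Induction extends to all these symbols, and we add two groups of axioms.

**Spec.** For each run and $\tau<T$, if $a(\tau)\in\Sigma_i$, then $a(\tau)=f_i(c_i(\tau))$.

**Oracle.** Every sentence without run symbols that holds on $\{0,\dots,rn\}$ for all $n\ge1$ and all $f_1,\dots,f_r$.

Object states and counters can be quantified without run symbols. The oracle therefore supplies every valid implication between assertions about finitely many program configurations, as in Cook's treatment of the rule of consequence [6].

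### 4.4 The Dichotomy

**Theorem 4.1.** *For every finite-state confluent object with idle requests, the following are equivalent.*

1. *The object has no shared cycle.*
2. $G_1,\dots,G_r\vdash\mathrm{Det}$.
3. $\mathrm{Spec},\mathrm{Oracle}\vdash x(T)=x'(T)$.

Appendix A proves $(1)\Rightarrow(2)$. The implication $(2)\Rightarrow(3)$ holds because Spec implies every $G_i$. Appendix B proves $(3)\Rightarrow(1)$.

## 5 Discussion

### 5.1 Product Programs

A *configuration* consists of an object state and $r$ counters. It is *finished* when all counters equal $n$. A *product proof of arity $k\ge2$* for the client of Section 4.3 is a formula $J$ about $k$ configurations, in the language of the oracle, for which the following are valid.

- $J$ holds initially.
- If $J$ holds, some configuration is unfinished, and a next step is given for each unfinished one, then taking some nonempty subset of these steps preserves $J$.
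- If $J$ holds of finished configurations, then the first two have the same object state.

The alignment may thus depend on the states, the library and the next steps.

**Corollary 5.1.** *If a finite-state confluent object with idle requests has a shared cycle, there is no product proof of any arity.*

*Proof.* The three conditions are oracle sentences. Read the first configuration from the first run and the others from the second. Applying the greatest element principle $k$ times gives the lexicographically greatest tuple of times at which $J$ holds. By the second condition it is $(T,\dots,T)$. The third condition gives $x(T)=x'(T)$, contradicting Theorem 4.1. ∎

### 5.2 Objects on Either Side

A bounded channel with one producer and one consumer has no shared cycle, since neither can undo its own operations. The same holds for a finite lattice variable, whose state only increases. In version 3 of Example 1.1, thread 1 cannot restore a consumed permit, so there is no shared cycle either. Counters private to one thread are harmless.

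Now let $r\ge2$ threads multiply arbitrary elements of a finite commutative monoid into an accumulator that starts at the identity. A shared cycle exists exactly when two distinct elements divide each other. Reductions by maximum, union and saturating addition therefore have proofs. Addition modulo any $p\ge2$ does not.

The lower bound also holds for an unbounded counter to which two threads add $0$ or $1$. Represent its value, which is at most $T$, by the graph of a function. Appendix B then applies with $q_k=k$ in place of Lemma B.4.

### 5.3 What Auxiliary State Adds

Version 2 of Example 1.1 becomes easy once each thread is also run alone. The auxiliary runs expose each thread's partial parities, and the shared bit is their sum. LHC's projection rule exists to introduce and discard such runs. Theorem 4.1 shows that neither higher arity nor first-order specifications can replace them here.

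More generally, add the table of joins as a new symbol with its defining recursion. Appendix A then proves Det for every confluent object, with no need for Lemma A.3. In particular, the unprovable goals of Theorem 4.1 are true.

The range of the quantifiers matters too. Quantifiers over all integers, together with multiplication, can encode whole histories and so simulate ghost state.

## 6 Related Work

*Relational logics.* The question and the emphasis on several alignments come from LHC [7]. Alignment completeness [18] compares a logic with a class of product automata. Relative completeness in Cook's sense [6], established for hyperproperties as recently as [11], uses assertions expressive enough for the necessary invariants. We ask when such invariants exist in a fixed first-order language. Shemer et al. [22] show that a proof with simple assertions can require a state-dependent alignment. Corollary 5.1 excludes those alignments as well.

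*Deterministic concurrency.* That confluence implies determinism is due to Keller [13], and our table is the usual tiling proof. Kahn networks [12] and lattice variables [16] apply the same principle. The circular form of $G_i$ follows Misra and Chandy [17]. CommCSL [8] obtains thread-modular relational proofs from commutativity, using ghost state that records actions. Owicki and Gries [19] showed that their rules need auxiliary variables. Our result is a necessary and sufficient condition, for a logic whose assertions see all counters and the entire past and future of both runs.

*Algebra and proof complexity.* The absence of shared cycles is an analogue of the triviality of Green's relation $\mathcal H$, which underlies Schützenberger's theorem [21]. It is weaker than aperiodicity of the object, because it permits groups that are not shared. Atserias and Ochremiak [1] prove a related gap theorem for constraint languages, in which abelian groups cause hardness for bounded-depth Frege proofs. They allow arbitrary instances. Ours consist of two interleavings, which is why private groups are harmless. Reducing the pigeonhole principle to a conservation law follows Ben-Sasson [5].

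## 7 Conclusion and Future Work

For finite-state confluent objects with idle requests, shared cycles are the only obstacle to ghost-free first-order proofs of determinism. Where they are absent, each thread needs to promise only determinism. Where they are present, functional specifications do not help.

Three questions remain open. Can the positive proofs always be turned into LHC derivations of bounded arity without auxiliary programs? Do modular counting quantifiers suffice for all finite confluent objects? What replaces the criterion for infinite objects, where a counter is hard although it has no cycle?

## A Objects without a Shared Cycle

All arguments in this appendix take place inside the logic of Section 4.1. Functions are definable, possibly with parameters. Reachability and the relations $\to_A$ are fixed relations on the finite set $Q$, so they may occur in induction formulas.

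Let $\nu=\mu^{-1}$. If step $\tau$ of the first run belongs to thread $i$, then
$$\nu(\tau)\ge\lambda\iff c_i(\tau)\ge c_i'(\lambda). \tag{1}$$
If step $\lambda$ of the second run belongs to thread $i$, then
$$\mu(\lambda)\ge\tau\iff c_i'(\lambda)\ge c_i(\tau). \tag{2}$$

A *line at $\lambda$* is a function $Y$ from times to states such that $Y(0)=x'(\lambda)$ and, for $\tau<T$,
$$Y(\tau+1)=\begin{cases}Y(\tau)\cdot a(\tau)&\text{if }\nu(\tau)\ge\lambda,\\ Y(\tau)&\text{otherwise.}\end{cases}$$
In the first case the request must be enabled, and we say that the line *applies* step $\tau$. By induction on $\tau$, any two lines at $\lambda$ coincide and their values are reachable. The function $x$ is a line at $0$.

**Lemma A.1 (Advancing a line).** *Let $Y$ be a line at $\lambda<T$ and assume $\mathsf{Req}(\lambda)$. Put $b=a'(\lambda)$ and $p=\mu(\lambda)$. For all $\tau\le p$, the request $b$ is enabled at $Y(\tau)$, with the same response as at $x'(\lambda)$. Moreover,*
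$$Y^+(\tau)=\begin{cases}Y(\tau)\cdot b&\text{if }\tau\le p,\\ Y(\tau)&\text{if }\tau>p\end{cases}$$
*is a line at $\lambda+1$.*

*Proof.* Let $b\in\Sigma_i$. Every step $\tau<p$ of thread $i$ has $\nu(\tau)<\lambda$, so $Y$ applies only steps of other threads before $p$. Induction and confluence give the first claim, and the recurrence for $Y^+$ below $p$.

Since $a(p)=b$, we have $Y^+(p+1)=Y(p+1)=Y(p)\cdot b=Y^+(p)$. This is the required equation, because a line at $\lambda+1$ does not apply step $p$. Above $p$ the recurrence is unchanged. Finally, $Y^+(0)=x'(\lambda)\cdot b=x'(\lambda+1)$. ∎

A *table of height $L$* is a function $y(\tau,\lambda)$ such that $y(\cdot,\lambda)$ is a line at $\lambda$ for every $\lambda\le L$, and $\mathsf{Req}(\lambda)$ holds for every $\lambda<L$. Lemma A.1 and uniqueness give, for $\lambda<L$,
$$y(\tau,\lambda+1)=\begin{cases}y(\tau,\lambda)\cdot a'(\lambda)&\text{if }\mu(\lambda)\ge\tau,\\ y(\tau,\lambda)&\text{otherwise.}\end{cases}\tag{3}$$
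In the first case we say that *column $\tau$ applies* step $\lambda$.

**Lemma A.2 (Responses).** *If there is a table of height $L$, then $\mathsf{Res}(\lambda)$ holds for all $\lambda<L$.*

*Proof.* Let $b=a'(\lambda)\in\Sigma_i$ and $p=\mu(\lambda)$. Before $\lambda$, column $p$ applies no step of thread $i$. By induction and confluence, $b$ has the same response at $y(p,\lambda)$ as at $y(p,0)=x(p)$. By Lemma A.1, this is also its response at $x'(\lambda)$. ∎

A *conflict* on line $L$ is a pair $s<t$ with $x(s)=x(t)$ and $y(s,L)\ne y(t,L)$. By Ramsey's theorem, choose $R$ such that every colouring of the pairs of an $R$-element set with $2^r|Q|^2$ colours has a homogeneous subset of size four. Put $K=rR$. These are fixed numbers, so selecting such a subset inside the logic is a finite case distinction.

**Lemma A.3 (Few conflicts).** *Suppose the object has no shared cycle. In a table of height $L$, line $L$ has no sequence of conflicts*
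$$s_1<t_1\le s_2<t_2\le\dots\le s_K<t_K.$$

*Proof.* Suppose it has one. Columns $s_k$ and $t_k$ agree on line $0$ and differ on line $L$. Let $\lambda_k<L$ be the *last* line on which they agree. Exactly one of them applies step $\lambda_k$, so (3) gives
$$s_k\le\mu(\lambda_k)<t_k.$$
At least $R$ of the steps $\lambda_k$ belong to one thread. Keep only these. Their partners increase strictly with $k$, so the $\lambda_k$ do too.

Colour each pair $k<l$ by
$$\Bigl(y(s_k,\lambda_l),\ \ y(t_k,\lambda_l),\ \ \{\,i: c_i'(\lambda_l)\ge c_i(t_k)\,\}\Bigr).$$
Choose four homogeneous indices and rename them $0,1,2,3$. Let their colour be $(\alpha,\beta,B)$, and let $A$ be the complement of $B$. The states $\alpha,\beta$ are reachable. They are distinct because $\lambda_1>\lambda_0$.

For $i\in A$ we have $c_i'(\lambda_3)<c_i(t_0)\le c_i(s_1)$. For $i\in B$ we have $c_i'(\lambda_3)\ge c_i(t_2)$. Hence (1) and (2) give:

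- **(a)** Every line $\lambda\le\lambda_3$ applies all $A$-steps $\tau\ge s_1$.
- **(b)** No column $\tau\ge s_1$ applies an $A$-step $\lambda<\lambda_3$.
- **(c)** Line $\lambda_3$ applies no $B$-step $\tau<t_2$.

Line $\lambda_3$ takes the values $\alpha,\beta,\alpha$ at $s_1,t_1,s_2$. By (c), $\alpha\sim_A\beta$.

Let $\delta=y(s_2,\lambda_2)=y(t_2,\lambda_2)$. Follow columns $s_2$ and $t_2$ from $\lambda_2$ to $\lambda_3$. By (b),
$$\delta\to_B\alpha\qquad\text{and}\qquad\delta\to_B\beta.$$

For the reverse direction, we show by induction on $\tau$ that
$$y(\tau,\lambda_3)\to_B y(\tau,\lambda_2)\qquad\text{for }s_1\le\tau\le t_2.\tag{4}$$
At $s_1$ both sides equal $\alpha$. A $B$-step leaves the left side unchanged by (c), and moves the right side by at most one $B$-request. An $A$-step is applied on both sides by (a), and preserves (4) by Lemma 3.3.

Taking $\tau=s_2$ and $\tau=t_2$ in (4) gives $\alpha\to_B\delta$ and $\beta\to_B\delta$. Thus $\alpha\sim_B\beta$, and we have a shared cycle. ∎

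A *code* consists of times $0=e_1\le\dots\le e_K$ and maps $\phi_1,\dots,\phi_K:Q\to Q$. It represents the function $\tau\mapsto\phi_k(x(\tau))$, where $k$ is greatest with $e_k\le\tau$. There are finitely many choices of maps, so "some code represents a line at $\lambda$" is a first-order formula.

**Lemma A.4 (Compression).** *Without a shared cycle, line $L$ of a table of height $L$ has a code.*

*Proof.* Put $e_1=0$. Given $e_k$, let $e_{k+1}$ be the least $t$ for which some conflict $(s,t)$ has $s\ge e_k$. By Lemma A.3, this process stops at some $e_k$ with $k\le K$.

No interval $[e_j,e_{j+1})$ contains a conflict, and neither does $[e_k,T]$. On each of them, $y(\tau,L)$ is therefore a function of $x(\tau)$. Extend these functions to all of $Q$, and repeat the last piece to obtain $K$ pieces. ∎

**Proof of $(1)\Rightarrow(2)$ in Theorem 4.1.** We use induction on $L$ for the following formula: $\mathsf{Req}(\lambda)$ holds for all $\lambda<L$, and for every $\lambda\le L$ some code represents a line at $\lambda$. For $L=0$, take identity maps.

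Assume the formula for $L<T$. By uniqueness of lines, the codes define a table of height $L$. Lemma A.2 gives $\mathsf{Res}(\lambda)$ for all $\lambda<L$. The guarantee of the thread that performs step $L$ then gives $\mathsf{Req}(L)$. Lemma A.1 extends the table to height $L+1$, and Lemma A.4 gives a code for the new line.

We obtain a table of height $T$, so all requests agree, and all responses agree by Lemma A.2. Neither line $T$ nor column $T$ applies any step. Hence
$$x'(T)=y(0,T)=y(T,T)=y(T,0)=x(T).\qquad∎$$

## B Objects with a Shared Cycle

### B.1 Results from Proof Complexity

Propositional formulas are built from $\neg$ and unbounded $\vee$. A family of Frege proofs is *short* if it has constant depth and polynomial size. We use three known results.

**Fact B.1 (Paris–Wilkie translation; see [14, Ch. 9]).** Fix a first-order derivation that may use induction. On the ordered universe $\{0,\dots,T\}$, fix the function symbols and any of the predicates. Replace quantifiers by conjunctions and disjunctions, and the remaining atoms by propositional variables. The translated conclusion has a short derivation from the translations of the axioms other than induction. The depth and the size polynomial depend only on the original derivation.

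**Fact B.2 (Switching lemma [10, 3]).** There is a constant $C$ with the following property. Take a DNF with terms of size at most $k$. Independently leave each variable free with probability $p$, and otherwise set it to a uniform random bit. Except with probability $(Cpk)^k$, the restricted DNF has a decision tree of depth at most $k$ in which every branch either satisfies some term or falsifies all terms.

**Fact B.3 (Pigeonhole principle [9, 15, 20]).** Let $\mathrm{PHP}_m$ be the clauses saying that variables $P_{t,h}$ describe a bijection from $m+1$ pigeons onto $m$ holes. These clauses have no short refutations.

### B.2 A Common Count

**Lemma B.4.** *A confluent object with a shared cycle between $A$ and $B$ has an $A$-word $u$, a $B$-word $w$, and reachable states $q_0,q_1,\dots$ such that*
$$q_k\cdot u=q_k\cdot w=q_{k+1}\ne q_k\qquad\text{for all }k.$$

*Proof.* Choose $u,w$ and a $B$-word $\bar w$ with $\alpha\cdot u=\alpha\cdot w=\beta$ and $\beta\cdot\bar w=\alpha$. Put $q_0=\alpha$ and $q_1=\beta$. If $u$ and $w$ both take $q_k$ to $q_{k+1}$, then Lemma 3.3 shows that they take $q_{k+1}$ to a common state $q_{k+2}$.

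Next, $q_{k+1}\cdot\bar w=q_k$ for all $k$. This holds for $k=0$, and by Lemma 3.3,
$$q_{k+2}\cdot\bar w=q_{k+1}\cdot u\bar w=q_{k+1}\cdot\bar wu=q_{k+1}.$$
So $q_{k+2}=q_{k+1}$ would imply $q_{k+1}=q_k$, and eventually $\beta=\alpha$. ∎

### B.3 Proof of $(3)\Rightarrow(1)$

Suppose that the object has a shared cycle and that $x(T)=x'(T)$ has a derivation from Spec and Oracle. We construct short refutations of $\mathrm{PHP}_m$.

**Step 1: Encode libraries by bits.** An *$A$-block with bit $1$* is the word $u$. An *$A$-block with bit $0$* replaces every letter of $u$ by the idle request of the same thread. Define $B$-blocks from $w$ in the same way. A block with bit $z$ takes $q_k$ to $q_{k+z}$, and its sequence of threads does not depend on $z$.

Fix a word $v$ that takes $q_{\mathrm{init}}$ to $q_0$. For large $N$, let $n=|v|+N\max(|u|,|w|)$. Give each team $N$ blocks, with one Boolean variable per block. Each thread issues its letters of $v$, then its letters of its team's blocks, and then idle requests.

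Every atom $f_i(j)=a$ is now a constant or a literal, and every assignment of the $2N$ variables describes a genuine library. The finitely many oracle sentences in the derivation therefore translate to tautologies of polynomial size and some constant depth $d\ge1$. They do not depend on the schedules, which we have not yet chosen.

**Step 2: Remove the oracle.** Apply $d$ successive random restrictions with $p=N^{-1/(2d)}$. Working upwards through the tautologies, assign to each subformula a decision tree of depth at most $k$. For a negation, exchange the leaf labels. For a disjunction, apply Fact B.2 to the DNF formed by the accepting branches of its children. Restrict earlier trees at each round.

There are polynomially many subformulas. For a sufficiently large constant $k$, all these applications succeed with probability tending to $1$. Each variable remains free with probability $N^{-1/2}$. We may therefore fix a successful restriction that leaves at least $\sqrt N/2$ free blocks in each team.

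Each restricted subformula has a short proof of equivalence with the disjunction of the accepting branches of its tree. This follows by induction on the subformula. At a disjunction, every branch either implies an accepting branch of some child or contradicts every accepting branch of every child. Each of these facts involves boundedly many variables.

The tree of a tautology has only accepting branches. Thus all the restricted oracle sentences have short proofs.

**Step 3: Move tokens along a supposed bijection.** Let $m$ be greatest with $(m+2)(2m+1)\le\sqrt N/2$, and put $W=2m+1$. Then $N$ is polynomial in $m$. In each team, keep $(m+2)W$ free blocks and set the other free bits to $0$. Name the kept blocks $A(t,e)$ and $B(t,e)$, in lexicographic order, where $0\le t\le m+1$ and $0\le e<W$.

Number the pigeons $0,\dots,m$ and the holes $m+1,\dots,2m$. Identify truth values with $0$ and $1$, and define
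$$X_t(e)=\begin{cases}[\,e\ge t\,]&\text{if $e$ is a pigeon,}\\ \bigvee_{s<t}P_{s,e}&\text{if $e$ is a hole.}\end{cases}$$
These are the token positions after the first $t$ pigeons have moved. Substitute $X_t(e)$ for the bit of $A(t,e)$, and $1-X_t(e)$ for the bit of $B(t,e)$. The proofs from Step 2 remain short under this substitution.

For $0\le t\le m$ and $0\le e\le W$, put
$$\Delta_t(e)=\Bigl(\bigvee_{m<h<e}P_{t,h}\Bigr)-[\,t<e\,].$$
The following identities have short derivations from $\mathrm{PHP}_m$:
$$\Delta_t(0)=\Delta_t(W)=0,\tag{5}$$
$$\Delta_t(e+1)-\Delta_t(e)=X_{t+1}(e)-X_t(e)\qquad(e<W),\tag{6}$$
$$X_{m+1}(e)=[\,e>m\,]\qquad(e<W).\tag{7}$$

Identity (5) holds because pigeon $t$ has a hole, and (7) holds because every hole has a pigeon. If $e$ is a pigeon, both sides of (6) equal $-[e=t]$. If $e$ is a hole, both sides equal $P_{t,e}$: the left because pigeon $t$ has at most one hole, and the right because hole $e$ has at most one pigeon.

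**Step 4: Build two runs.** Both runs begin with $v$, interleave whole blocks, and end with the idle padding. A block whose bit was fixed in Step 2, or set to $0$ in Step 3, is placed before the next kept block of its team, or after all kept blocks if there is none. Each team's order is preserved. Let $F$ be the sum of these fixed bits.

At a block boundary we declare the state to be $q_{h+\sigma}$. Here $h$ is the known sum of the fixed bits so far, and $\sigma$ is a *claimed sum* of the kept bits so far. Inside a block, the state is obtained by applying the relevant prefix of the block.

*The first run* performs the pairs $A(t,e),B(t,e)$ in lexicographic order. Before such a pair we claim $\sigma=tW+e$, and between its blocks we add $X_t(e)$. The two bits sum to $1$, so the final claimed sum is $(m+2)W$.

*The second run* has three phases.

1. It performs all blocks $A(0,e)$. Their bits are constants with sum $m+1$.
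2. For $t=0,\dots,m$ and $e=0,\dots,W-1$, it performs $B(t,e),A(t+1,e)$. Before this pair we claim
$$\sigma=(m+1)+tW+e+\Delta_t(e),$$
and between its blocks we add $1-X_t(e)$. By (5) and (6), consecutive claims differ by exactly the intervening bit. The phase ends with $\sigma=(m+1)+(m+1)W$.
3. It performs all blocks $B(m+1,e)$. By (7) their bits are $[e\le m]$, and we increase $\sigma$ by these constants.

The final claimed sum of the second run is
$$2(m+1)+(m+1)W=(m+2)W+1.$$
The two final states are $q_{F+(m+2)W}$ and $q_{F+(m+2)W+1}$. They differ by Lemma B.4.

**Step 5: Refute the bijection.** The schedules fix all counter functions, so Fact B.1 applies to the supposed derivation. Substitute the formulas just constructed for its library, request and state atoms.

Each request or state atom is a Boolean function of boundedly many of the disjunctions occurring in $X$ and $\Delta$. Each instance of a run axiom follows from boundedly many instances of (5)–(7), by a truth table over those disjunctions. Spec holds by construction, since the library and both runs use the same formula for each block's bit. The order axioms translate to true formulas without variables. The oracle axioms have short proofs by Step 2.

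All axioms of the translated derivation therefore have short derivations from $\mathrm{PHP}_m$. Its conclusion equates two distinct constant states. We obtain short refutations of $\mathrm{PHP}_m$ for all large $m$, contradicting Fact B.3. ∎
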